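# Split-Fun: Near-Optimal Approximate Unlearning in the Federated Setting

Claude

*Autonomous unpublished manuscript*

***Abstract*—When one client of a federated system withdraws data, the other clients may be offline. The best general guarantee known for this situation comes from a Newton step followed by Gaussian noise. For $m$ deletions among $n$ records in dimension $d$, its error has order $\nu m^2/n^2$, where $\nu=\sqrt{d\ln(1/\delta)}/\epsilon$. We consider a system in which client $j$ holds up to $n_j$ records and may delete $m_j$ of them. Our algorithm, Split-Fun, has error of order $\Phi/n^2$, where $\Phi=\min_\theta\{\nu\theta^2+\sum_{j:m_j>\theta}m_jn_j\}$. This can be polynomially smaller than the Newton error, and $n^{O(k)}$ training queries reduce it by a further factor $k$. Under explicit parameter conditions, we prove a lower bound that matches up to logarithms for every protocol with polynomially many training queries. With equal budgets, in the regime where Gaussian noise is preferable, the bounds match up to a constant factor.**

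***Index Terms*—federated learning, machine unlearning, differential privacy, minimax lower bounds**

## I. Introduction

Data protection laws allow people to withdraw their records from a service. A trained model still carries information about those records, so the model must change too. Retraining is especially inconvenient in federated learning (FL), because it requires every client to return whenever one client deletes something. This motivates unlearning methods in which only the requester and the server take part.

Xiong, Li and Cai [1] proposed such a method, Appro-Fun. Let the losses be $\iota$-Lipschitz and $\tau$-strongly convex with $M$-Lipschitz Hessians, and put $\Gamma=M\iota^2/\tau^3$. Their main theorem states that a local Newton step lands within $2\Gamma m^2/(nn_j)$ of the retrained model. Gaussian noise then multiplies the error by order $\nu$. The centralized method of Sekhari *et al.* [2], run with a stored global Hessian, has error $O(\Gamma\nu m^2/n^2)$.

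These results leave two issues open. (i) The noise grows with the dimension and is dictated by the largest permitted request, even if only one client can make it. (ii) They do not say whether better preparation during training could remove this cost.

We address both issues. Split-Fun divides the clients according to their deletion budgets. It protects large budgets by subsampling and small budgets by noise. Our contributions are as follows.

- We prove that, before noise, the unlearned and retrained models coincide for large-budget requesters. For the others, their distance is $O(\Gamma m^2/(kn^2))$ at fixed conditioning. This improves the order of the bound in [1] by $kn/n_j$ and that in [2] by $k$ (Theorem 1).
- We bound the final error by $O(\Gamma\Phi/(kn^2))$, without any similarity assumption on the clients (Theorem 2).
- We prove a lower bound that allows arbitrary training, storage and noise, and limits only the number of training queries (Theorem 3). It identifies $\Gamma\Phi/n^2$ as the minimax rate up to logarithms (Corollary 1).

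Sections II and III give the related works and the setting. Section IV presents the algorithm, Section V establishes its optimality, and Section VI concludes. The theorems are proved in the Appendix.

## II. Related Works

Unlearning was introduced in [3] and given a distributional definition in [4]. Its guarantees are exact or approximate.

Exact unlearning reproduces the distribution of retraining. Ullah *et al.* [5] obtain it from total variation stability, and Tao *et al.* [6] bring this approach to FL. Both return to the retained data when a deletion affects the computation.

Approximate unlearning asks only for indistinguishability. The methods of [7]–[9] also use retained data after the request. The Newton update of Guo *et al.* [10] was made to work without such access in [2]. Later work sharpened its risk analysis [11], adapted its noise to the retained curvature [12], and extended it to decentralized networks [13]. In the worst case, the factor $\nu m^2/n^2$ remains.

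Existing lower bounds answer other questions. They concern unlearning without side information [14], the choice of Gaussian covariance for given residual bounds [15], memorization by a given learner [16], or population risk with full data access [11]. To our knowledge, none determines the rate studied here.

Several of our tools are borrowed. The protection offered by subsampling underlies [5], [6]. Averaging subsample minimizers is analyzed in [17] and used for unlearning in [7]. We also use Maurey's sampling argument [18] and the idea of hiding a perturbation from an oracle algorithm [19]. The last step of the main lower bound is a fingerprinting argument [20], [21], amplified by group privacy as in [22].

## III. Preliminary

Client $j$ has public integers $1\le m_j\le n_j$, its deletion budget and its capacity. Let $n=\sum_jn_j\ge2$ and $\bar m=\max_jm_j$. A dataset $\mathcal D=\bigcup_j\mathcal D_j$ is *admissible* if $|\mathcal D_j|\le n_j$ for all $j$ and $|\mathcal D|\ge n/2$. A request $\mathcal U\subseteq\mathcal D_j$ of size $m$ is admissible if $1\le m\le m_j$ and $\mathcal D^u=\mathcal D\setminus\mathcal U$ is admissible.

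Each record $z$ has a loss $l_z$ on a compact convex set $\mathcal W\subset\mathbb R^d$. We make the four assumptions of [1] and state the stationarity condition that its proofs use.

1. **(Smoothness)** $\nabla^2l_z\preceq\mu I$ on $\mathcal W$.
2. **(Lipschitz continuity)** $\|\nabla l_z\|\le\iota$ on $\mathcal W$.
3. **(Strong convexity)** $\nabla^2l_z\succeq\tau I$ on $\mathcal W$.
4. **(Lipschitz Hessian)** $\nabla^2l_z$ is $M$-Lipschitz on $\mathcal W$, with $M>0$.
5. **(Stationarity)** Every finite positive combination of losses has a stationary point in $\mathcal W$.

Assumptions 2 and 3 give $\operatorname{diam}\mathcal W\le2\iota/\tau$. A positive combination $F$ of total weight $W$ satisfies

$$\|\nabla F(w')-\nabla F(w)-\nabla^2F(w)(w'-w)\|\le\tfrac{MW}2\|w'-w\|^2,\qquad\|\nabla^2F(w)^{-1}\|\le\tfrac1{\tau W}.\tag{1}$$

Write $F_{\mathcal D}=\sum_{z\in\mathcal D}l_z$ and $L^u=F_{\mathcal D^u}/|\mathcal D^u|$, with minimizers $w^*$ and $w^{u*}$. Let $\Pi$ be the projection onto $\mathcal W$, and fix a public loss $l_0$ from the class. For a random vector, put $\|Z\|_{L_p}=(\mathbb E\|Z\|^p)^{1/p}$.

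Throughout, $0<\epsilon<1$ and $0<\delta\le1/3$, so $\nu\ge1$. Define $\gamma=M\iota/\tau^2$, $\kappa=\mu/\tau+\gamma$, and

$$V(\theta)=\sum_{j:m_j>\theta}m_jn_j,\qquad\Phi=\min_{\theta\ge0}\{\nu\theta^2+V(\theta)\}.\tag{2}$$

The minimum is attained at an integer $\theta\le\bar m$, and $\bar m^2\le\Phi\le V(0)\le\bar mn$.

## IV. Approximate Federated Unlearning

A *protocol* consists of a training algorithm $\mathscr A$ and an unlearning algorithm $\mathscr A^u$. Training accesses the data through *queries*. A query returns the value, gradient and Hessian of one record's loss at one point. Unlearning may use everything recorded in training and all of the requester's data, but it cannot contact other clients.

**Definition 1.** *A protocol is $(\epsilon,\delta)$-approximate if, for every admissible $(\mathcal D,\mathcal U)$ and every measurable $E$, its unlearned model $\tilde w^u$ satisfies*

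$$\Pr[\tilde w^u\in E]\le e^\epsilon\Pr[\mathscr A(\mathcal D^u)\in E]+\delta,$$

*and the same holds with the two models exchanged. Its error is* $\mathrm{Err}=\sup_{\mathcal D,\mathcal U}\|\tilde w^u-w^{u*}\|_{L_2}$.

As in [1], [2], this concerns the released model after one request, chosen independently of the protocol's randomness.

The local update of [1] does not suffice here. Let client 1 hold the losses $\frac12(w-1)^2$ and $\frac12(w+1)^2$, and let client 2 hold two copies of $\frac32w^2$. After the second loss is deleted, Appro-Fun returns $1/2$ before noise, while the new minimizer is $1/7$. Its stated bound vanishes for these quadratic losses. The discrepancy arises because its proof treats the global minimizer as an average of local minimizers. We therefore use global derivatives and rely on no result of [1].

### A. Federated Training

Fix an integer $\theta$ attaining (2). Client $j$ is *heavy* if $m_j>\theta$ and *light* otherwise. Choose an integer precision parameter

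$$k=1\quad\text{or}\quad2\le k\le\min\{\bar m,\ (n/(13\kappa\bar m))^2\},\tag{3}$$

and set

$$q=\Big\lceil\frac{V(0)}\Phi\Big\rceil,\quad\beta=\min\Big\{\frac\delta6,\frac{\gamma^2}{n^4}\Big\},\quad J=\Big\lceil e^k\ln\frac{q+1}\beta\Big\rceil,\quad\varrho=\frac{\min\{1,\gamma\}\,\iota}{kn},$$

$$\Delta=\frac{76\kappa\Gamma\theta^2}{kn^2},\qquad\sigma=\frac{2\Delta\sqrt{\ln(1/\delta)}}\epsilon.$$

To *sample* client $j$, give each of its records an independent weight $c_z$. The weight is $1+m_j/k$ with probability $k/(k+m_j)$ and is $0$ otherwise, so it has mean $1$ and variance $m_j/k$. Records of unsampled clients have weight $1$. Define

$$F_c=\sum_{z\in\mathcal D}c_zl_z+\pi l_0,\qquad\pi=\Big(\frac n4-\sum_zc_z\Big)_+.$$

The padding term ensures that the total weight $W$ is at least $n/4$. Deleting $m$ records of weight $1$ raises $\pi$ by $\pi_m=(n/4+m-\sum_zc_z)_+-\pi\in[0,m]$.

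Run federated projected gradient descent on $F_c$ from a fixed public point, with step $1/(\mu W)$. The *anchor* $a$ is the first iterate with $\|\nabla F_c(a)\|\le\varrho$. It is a deterministic function of $F_c$.

The anchor is always a *base point*. If $k\ge2$, we also use the base points

$$b=\Pi\Big(a+\nabla^2F_c(a)^{-1}\Big[\frac mk\sum_{i=1}^k\nabla l_{z_i}(a)-\pi_m\nabla l_0(a)\Big]\Big)\tag{4}$$

for all $1\le m\le\theta$ and $(z_1,\dots,z_k)\in\mathcal D^k$.

**Algorithm 1: Split-Fun training**

1. Create slots $s=0,\dots,q$, each with $J$ independent copies of the weights. Slot $0$ samples all clients. The other slots sample only the heavy clients.
2. For each copy, compute the anchor. Store the weights, the base points, and the gradients and Hessians of $F_{\mathcal D}$ and $F_c$ at those points.
3. Let $a_s$ be the anchor of the first copy in slot $s$. With $P=\nabla^2F_{\mathcal D}(a_0)^{-1}$, compute
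$$w=\frac1q\sum_{s=1}^q\big(a_s-P\nabla F_{\mathcal D}(a_s)\big).\tag{5}$$
4. Release $\Pi(w+\mathcal N(0,\sigma^2I))$.

Each descent step contracts the distance to the minimizer by $1-\tau/\mu$, and $q\le n$. Training therefore uses $\tilde O(\kappa n^2)$ queries for $k=1$, and $\tilde O(e^kn^2(\kappa+n^{k+1}))$ in general. Here $\tilde O$ hides logarithms of $n$, $\kappa$, $1/\gamma$ and $1/\delta$.

### B. Local Model Unlearning

A copy is *clean* if it does not sample the requester, or if it gives weight $0$ to all of $\mathcal U$. Write $F'=F_{\mathcal D^u}$. Let $F_c'$ be the padded objective on $\mathcal D^u$ with the same weights.

**Algorithm 2: Split-Fun unlearning**

1. Select the first clean copy in each slot $s$, with anchor $a_s$. If some slot has none, return a fixed point of $\mathcal W$.
2. Set $b_s=a_s$, unless $k\ge2$, $s\ge1$ and the requester is light. In that case, the requester chooses $(z_i)\in\mathcal U^k$ minimizing $\|\frac mk\sum_i\nabla l_{z_i}(a_s)-\nabla F_{\mathcal U}(a_s)\|$, and $b_s$ is the corresponding point (4).
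3. The requester uploads the gradient and Hessian of $F_{\mathcal U}$ at each $b_s$. The server uses them to update its stored derivatives and sets $P'=\nabla^2F'(a_0)^{-1}$.
4. For $s\ge1$, set $\hat a_s=a_s$ if the requester is heavy. Otherwise set $\hat a_s=b_s-\nabla^2F_c'(b_s)^{-1}\nabla F_c'(b_s)$.
5. Compute
$$\bar w^u=\frac1q\sum_{s=1}^q\Big(\hat a_s-P'\big[\nabla F'(b_s)+\nabla^2F'(b_s)(\hat a_s-b_s)\big]\Big).\tag{6}$$
6. Release $\tilde w^u=\Pi(\bar w^u+\mathcal N(0,\sigma^2I))$.

The requester evaluates $(q+1)m\le3m+n/\sqrt\nu$ record Hessians. Indeed, $q\le2+\theta n/\Phi$, $m\le\sqrt\Phi$ and $\theta\le\sqrt{\Phi/\nu}$.

### C. Federated Model Perturbation

We now bound the discrepancy that the noise must hide, and then the final error. The first lemma shows that the bias of an anchor is of second order.

**Lemma 1.** *Suppose $v\ge1$ and $v\ge\sum_{j\text{ sampled}}m_jn_j/k$. Then $\zeta=a-w^*$ satisfies*

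$$\|\zeta\|_{L_4}\le\frac{16\iota\sqrt v}{\tau n},\qquad\|\mathbb E\zeta\|\le\frac{64\kappa\iota v}{\tau n^2}.$$

*Proof.* Let $X=\sum_z(c_z-1)$ and $Y=\sum_z(c_z-1)\nabla l_z(w^*)$. Independent centered vectors satisfy

$$\mathbb E\Big\|\sum_zY_z\Big\|^4\le3\Big(\sum_z\mathbb E\|Y_z\|^2\Big)^2+\sum_z\mathbb E\|Y_z\|^4.$$

We have $\sum_z\operatorname{Var}c_z\le v$ and $(c_z-1)^2\le v$. Hence $\|X\|_{L_4}\le\sqrt{2v}$ and $\|Y\|_{L_4}\le\iota\sqrt{2v}$. Since $|\mathcal D|\ge n/2$, we also have $\pi\le(|X|-n/4)_+\le\min\{|X|,X^2/n\}$.

Now $\nabla F_c(w^*)=Y+\pi\nabla l_0(w^*)$, so strong convexity gives

$$\tau W\|\zeta\|\le Z:=\|Y\|+\iota|X|+\varrho,\qquad\|Z\|_{L_4}\le4\iota\sqrt v.$$

The first claim follows from $W\ge n/4$.

For the second claim, put $H_z=\nabla^2l_z(w^*)$ and $H=\sum_zH_z$. By (1),

$$\nabla F_c(a)=Y+H\zeta+\sum_z(c_z-1)H_z\zeta+R+\pi\nabla l_0(a),$$

where $\|R\|\le MW\|\zeta\|^2/2\le2MZ^2/(\tau^2n)$. Thus $\mathbb E\|R\|\le32\gamma\iota v/n$. For a fixed unit vector $x$, Cauchy–Schwarz gives

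$$\Big|\mathbb E\Big\langle\sum_z(c_z-1)H_zx,\zeta\Big\rangle\Big|\le\mu\sqrt v\,\|\zeta\|_{L_2}\le\frac{16\mu\iota v}{\tau n}.$$

Finally, $\mathbb EY=0$, while $\iota\mathbb E\pi$ and $\varrho$ are both at most $\iota v/n$. Hence $\|H\,\mathbb E\zeta\|\le32\kappa\iota v/n$, and $H\succeq(\tau n/2)I$ completes the proof. □

The second lemma shows that a stored base point lies near the anchor that retraining would produce.

**Lemma 2.** *For a light requester and a slot $s\ge1$, the anchor $a'$ of $F_c'$ satisfies* $\|a'-b_s\|\le12\iota m/(\tau n\sqrt k)$.

*Proof.* Write $a=a_s$. We have $F_c'=F_c-F_{\mathcal U}+\pi_ml_0$, so

$$\|a'-a\|\le\frac4{\tau n}(2\varrho+2m\iota)\le\frac{12\iota m}{\tau n}.$$

This settles $k=1$. For $k\ge2$, put $g=\nabla F_{\mathcal U}(a)-\pi_m\nabla l_0(a)$. Expand $\nabla F_c(a')$ by (1), and use smoothness for $F_{\mathcal U}$ and $\pi_ml_0$. This gives

$$\|a'-a-\nabla^2F_c(a)^{-1}g\|\le\frac M{2\tau}\|a'-a\|^2+\frac4{\tau n}\big(2\varrho+2m\mu\|a'-a\|\big)\le\frac{104\kappa\iota m^2}{\tau n^2}.$$

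By (3), the right side is at most $8\iota m/(\tau n\sqrt k)$.

A uniformly random tuple from $\mathcal U^k$ estimates $\nabla F_{\mathcal U}(a)$ with mean squared error at most $m^2\iota^2/k$. The best tuple therefore adds at most $4\iota m/(\tau n\sqrt k)$ to the distance. Projection cannot increase the distance to $a'\in\mathcal W$. □

**Theorem 1.** *Let $w^u$ be the model (5) retrained on $\mathcal D^u$. Unlearning and retraining can be coupled so that, except on an event of probability at most $\beta$,*

$$\|\bar w^u-w^u\|\le\begin{cases}0&\text{for a heavy requester},\\[2pt]\dfrac{76\mu}\tau\cdot\dfrac{M\iota^2m^2}{\tau^3kn^2}&\text{for a light requester}.\end{cases}$$

*If no client is heavy, the factor $\mu/\tau$ can be dropped.*

The proof is in Appendix A. Only light requests need noise, which leads to our main performance guarantee.

**Theorem 2.** *Split-Fun is $(\epsilon,\delta)$-approximate, and*

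$$\mathrm{Err}\le\frac{1700\,\kappa\,\Gamma\,\Phi}{kn^2},\qquad\mathbb E\{L^u(\tilde w^u)-L^u(w^{u*})\}\le\frac\mu2\,\mathrm{Err}^2.$$

The proof is in Appendix B. The passage to a squared distance also appears in the analysis of [2] given in [11].

## V. Optimality and Comparison

### A. Lower Bound

In this subsection we assume

$$\mu\ge3\tau,\quad\gamma\le1,\quad\max_jn_j\le\tfrac23n,\quad\delta\le(100n)^{-2},\quad d\ge144\ln(1/\delta).\tag{7}$$

If $\gamma>1$, the lower bounds apply with $M$ reduced to $\tau^2/\iota$. The symbol $c$ now denotes positive absolute constants.

**Theorem 3.** *Let $G\ge16$ be an integer, $\lambda=\lceil2\ln(T/\delta)/\ln G\rceil$, and $t\ge\lambda$. Put*

$$N_0=\min\Big\{\sum_{j:m_j\ge t}\Big\lfloor\frac{n_j}{Gt}\Big\rfloor,\ \Big\lfloor\frac d{2\lambda G}\Big\rfloor\Big\}.$$

*There are a domain and a loss class satisfying Assumptions 1–5 on which every $(\epsilon,\delta)$-approximate protocol with at most $T$ training queries has*

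$$\mathrm{Err}\ge c\,\frac{\Gamma t^2}{\lambda n^2}\min\{\nu,N_0\}.$$

*If the domain must be a Euclidean ball, the bound holds with $\sqrt{N_0}$ in place of $\min\{\nu,N_0\}$.*

The proof, in Appendix C, shows that the protocol must act as a private estimator of a sum of vectors hidden in the offline clients' losses.

Let $\mathcal R(T)$ be the best error achievable with $T$ queries, in the worst case over domains and loss classes satisfying the assumptions.

**Corollary 1.** *Assume (7).*

*(i) Let $\lambda$ correspond to $G=16$. If $\min_jm_j\ge16\lambda$ and $d\ge\max\{\nu,32\lambda\}$, then*

$$\frac c{\lambda^2\ln n}\cdot\frac{\Gamma\Phi}{n^2}\le\mathcal R(T)\le1700\kappa\,\frac{\Gamma\Phi}{n^2},$$

*where the upper bound requires $T$ to cover the $\tilde O(\kappa n^2)$ training queries.*

*(ii) Fix $\iota,\tau,\mu,M$, and fix $\eta\in(0,1]$ and $p\ge5$. Let all budgets equal $m$, and let $\delta\ge n^{-p}$. Suppose that $m$, $\min_jn_j/m$, $d/\nu$ and $n/(m\nu)$ are all at least $n^\eta$. Then, for large $n$,*

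$$\mathcal R(n^p)=\Theta\Big(\frac1p\cdot\frac{M\iota^2m^2}{\tau^3n^2}\cdot\frac{\sqrt{d\ln(1/\delta)}}\epsilon\Big),$$

*with constants depending only on $\eta$ and $\kappa$.*

The proof is in Appendix D. By strong convexity and smoothness, the optimal excess loss lies between $\tau\mathcal R(T)^2/2$ and $\mu\mathcal R(T)^2/2$.

### B. Comparison

Table I compares the error bounds after noise, for fixed $\kappa$ and $k=1$. In the balanced system, $K$ clients have equal capacities and budget $m$. In the skewed system, $\nu=n^{1/2}$, one client has $m_1=n_1=n^{3/8}$, and all other budgets are $n^{1/8}$.

TABLE I: Order of the error, in units of $\Gamma/n^2$

| System | Stated in [1] | Newton step [2] | Sampling everyone ($\theta=0$) | Split-Fun |
|---|---|---|---|---|
| Balanced | $K\nu m^2$ | $\nu m^2$ | $mn$ | $\min\{\nu m^2,mn\}$ |
| Skewed | $n^{15/8}$ | $n^{5/4}$ | $n^{9/8}$ | $n^{3/4}$ |

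In the skewed system, dividing the clients gives a polynomially better bound than applying either mechanism to all of them.

## VI. Conclusion & Further Work

Under the conditions of Corollary 1, the quantity $\Phi$ determines the cost of federated unlearning with offline clients, up to logarithms. Split-Fun attains this cost. It pays for its accuracy with additional training runs and stored Hessians, and its constants are not optimized.

Three questions remain. Our bounds need not match when $\epsilon<\sqrt{\ln(1/\delta)/d}$. The full lower bound uses a product of two balls as its domain, and the bound for a single ball is weaker in general. Finally, we have not treated adaptive sequences of requests or erasure of the stored metadata.

## Appendix

### A. Proof of Theorem 1

*Proof.* Consider an *ideal run* with infinitely many copies per slot. Each copy is clean with probability at least $(1+k/m_j)^{-m_j}\ge e^{-k}$. The actual and ideal runs therefore agree except with probability $(q+1)(1-e^{-k})^J\le\beta$.

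Cleanliness depends only on the weights of $\mathcal U$. In the ideal run, the selected weights on $\mathcal D^u$ thus have their original law and are independent across slots. Use them as the first copies in retraining, and call the resulting anchors $a_s'$. We show that the bounds always hold in the ideal run.

In a slot that samples the requester, the selected copy has $F_c'=F_c$, so $a_s'=a_s$. This applies to slot $0$, and hence retraining uses the same matrix $P'$. For a heavy requester it applies to every slot, so (6) equals the retrained model (5).

For a light requester, fix $s\ge1$, omit this index, and put $E=\Gamma m^2/(kn^2)$. Lemma 2 gives $\frac M{2\tau}\|a'-b\|^2\le72E$. Applying (1) to $F_c'$ yields

$$\|a'-\hat a\|\le72E+\frac{4\varrho}{\tau n}\le76E.$$

The corresponding summands of $w^u$ and $\bar w^u$ differ by

$$\big(I-P'\nabla^2F'(b)\big)(a'-\hat a)-P'R,$$

where $R=\nabla F'(a')-\nabla F'(b)-\nabla^2F'(b)(a'-b)$. By (1), $\|P'R\|\le72E$. Moreover,

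$$\|I-P'\nabla^2F'(b)\|=\|P'(\nabla^2F'(a_0)-\nabla^2F'(b))\|\le\mu/\tau-1.$$

Each difference is therefore at most $76(\mu/\tau)E$, and so is their average.

If no client is heavy, then $F_c'=F'$ has weight at least $n/2$, and the square bracket in (6) vanishes. The difference becomes $a'-\hat a-P'\nabla F'(a')$. Its norm is at most $72E+4\varrho/(\tau n)\le76E$. □

### B. Proof of Theorem 2

*Proof.* We use [23, Theorem A.1]: for $0<\epsilon<1$, two Gaussians with covariance $\sigma^2I$ and means at distance at most $\Delta$ are $(\epsilon,\delta')$-indistinguishable if $\sigma>\Delta\sqrt{2\ln(1.25/\delta')}/\epsilon$.

Condition on the coupled weights of Appendix A. The ideal and retrained outputs are then $(\epsilon,\delta/2)$-indistinguishable. If $\theta=0$, they are equal. Averaging over the weights preserves the guarantee. Passing to the actual run adds at most $e^\epsilon\beta\le\delta/2$, which proves certification.

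For accuracy, put $v=\Phi/k\ge1$ and $v_0=V(0)/k$. Then $v_0\le n^2$ and $v_0/q\le v$. Let $\zeta_s=a_s'-w^{u*}$, $\bar\zeta=q^{-1}\sum_{s\ge1}\zeta_s$, and $H=\nabla^2F'(w^{u*})$. By (1),

$$w^u-w^{u*}=(I-P'H)\bar\zeta-\frac1q\sum_{s=1}^qP'R_s,\qquad\|P'R_s\|\le\frac M{2\tau}\|\zeta_s\|^2.$$

We have $\|I-P'H\|\le(M/\tau)\|\zeta_0\|$, and $\zeta_0$ is independent of $\bar\zeta$. Apply Lemma 1 on $\mathcal D^u$. The first term has $L_2$ norm at most

$$\frac M\tau\cdot\frac{16\iota\sqrt{v_0}}{\tau n}\Big(\frac{64\kappa\iota v}{\tau n^2}+\frac{16\iota\sqrt{v/q}}{\tau n}\Big)\le(1024\kappa+256)\frac{\Gamma v}{n^2}.$$

The second term has $L_2$ norm at most $128\Gamma v/n^2$.

The unlearning discrepancy and the noise add at most $\Delta+\sigma\sqrt d\le3\nu\Delta\le228\kappa\Gamma v/n^2$. Projection does not increase the error. The failure event adds at most $(2\iota/\tau)\sqrt\beta\le2\Gamma/n^2$. The total is below $1700\kappa\Gamma v/n^2$.

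The loss bound follows from smoothness and $\nabla L^u(w^{u*})=0$. □

### C. Proof of Theorem 3

*Proof.* Assume $N_0\ge1$, and put $N=\lceil N_0/2\rceil$ and $\omega=\lfloor t/\lambda\rfloor$.

**Step 1: the datasets.** Divide the clients into two groups, each of capacity at least $n/3$. To do so, take a single client of capacity at least $n/3$ if one exists. Otherwise, add clients until their capacity reaches $n/3$.

One group contributes at least half of the sum defining $N_0$. It can therefore hold $N$ disjoint blocks of $\lambda G\omega\le Gt$ records, each inside a client with budget at least $t$. Call the other group *silent*, and let $n_S$ be its capacity.

Write $w=(x_1,\dots,x_N,y)$, where $x_i\in\mathbb R^{\lambda\times G}$ and $y\in\mathbb R^h$ with $h\ge d/2$. All losses have the form $\tau\|w\|^2-f(w)$. Block $i$ contains $\omega$ records with $f=\frac\iota4x_{i,s,a}$ for every $(s,a)\in[\lambda]\times[G]$. The remaining places in the first group have $f=0$. All silent places have $f=\phi$, defined below.

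For $\alpha\in[G]^{N\times\lambda}$, remove the records of type $(i,s,\alpha_{i,s})$ for every $i$ and $s$. This leaves $n'=n-N\lambda\omega\ge15n/16$ records. Set

$$r_0=\frac{\iota\omega}{8\tau n'},\qquad r=r_0\sqrt{\lambda/8},\qquad o_{i,s,a}=r_0\mathbf 1[a\ne\alpha_{i,s}].$$

Since $N\lambda G\omega\le2n/3\le n'$, both $Nr$ and $\|o\|$ are at most $\iota/(8\tau)$. In particular, $MNr\le\tau/8$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ up to $1/4$ and $0$ beyond $1/2$. Put $\psi(v)=\chi(\|v\|^2)$. Its first three derivatives have operator norms at most an absolute constant $C_0\ge1$. For vectors $\xi_1,\dots,\xi_N$ in the unit ball of $\mathbb R^h$, define

$$\phi(x,y)=A\sum_{i=1}^N\psi\Big(\frac{x_i-o_i}r\Big)\langle\xi_i,y\rangle,\qquad A=\frac{Mr^2}{4C_0}.$$

Call the resulting dataset $\mathcal D(\alpha,\xi)$. Restoring the removed records of block $i$ gives its $i$-th *parent*. Deleting them from this parent is an admissible request.

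**Step 2: the assumptions.** Take $\mathcal W=\{\|x\|\le\iota/(4\tau),\ \|y\|\le r\}$. Consider a unit direction whose $x$-blocks are $v_i$. For $p=1,2,3$, the $p$-th derivative of $\phi$ in this direction is bounded on $\mathcal W$ by

$$C_0Ar^{1-p}\sum_i\big(\|v_i\|^p+p\|v_i\|^{p-1}\big).$$

A symmetric multilinear form on a Euclidean space attains its norm on the diagonal. Hence

$$\|\nabla\phi\|\le\tau r,\qquad\|\nabla^2\phi\|\le\tau,\qquad\|\nabla^3\phi\|\le M.\tag{8}$$

Every loss thus has Hessian between $\tau I$ and $3\tau I$, and gradient norm at most $2\tau\|w\|+\iota/4\le\iota$.

For any convex combination $\bar f$ of the functions $f$, the map $\nabla\bar f/(2\tau)$ is a contraction of $\mathcal W$ into itself. Its fixed point verifies Assumption 5.

Since $\psi=1$ near the origin, direct differentiation shows that the minimizer for $\mathcal D(\alpha,\xi)$ is

$$x=o,\qquad y=\rho\sum_i\xi_i,\qquad\rho=\frac{n_SA}{2\tau n'}\ge c\,\frac{\Gamma t^2}{\lambda n^2}.\tag{9}$$

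Here we used $\omega\ge t/(2\lambda)$. The point lies in $\mathcal W$ because $N\rho\le r/2$.

**Step 3: retraining is private in $\xi$.** Let $Q_\xi$ be the law of $\mathscr A(\mathcal D(\alpha,\xi))$ for uniform $\alpha$. Let $Q^i_\xi$ be the law of the unlearned model obtained from the $i$-th parent.

Train on that parent with $\xi_i=0$. Given the other blocks of $\alpha$ and the protocol's randomness, this run does not depend on $\alpha_i$. Say that a query *hits* if $\|x_i-o_i\|\le r$.

Two values of $\alpha_i$ at Hamming distance $D$ give centers at squared distance $2r_0^2D$. If one query hits for both, then $2r_0^2D\le4r^2$, so $D\le\lambda/4$. All values hit by one query therefore agree with a fixed string in at least $3\lambda/4$ positions. This has probability at most $2^\lambda G^{-3\lambda/4}\le G^{-\lambda/2}$. Some query hits with probability at most $TG^{-\lambda/2}\le\delta$.

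If no query hits, induction over the queries shows that the training transcript is the same for every $\xi_i$. Unlearning cannot query silent records, so its output is also the same. Thus $Q^i_\xi$ and $Q^i_{\xi'}$ are within total variation distance $\delta$ whenever $\xi$ and $\xi'$ differ only in entry $i$. Applying Definition 1 twice gives

$$Q_\xi(E)\le e^{2\epsilon}Q_{\xi'}(E)+7\delta.\tag{10}$$

**Step 4: fingerprinting.** Put $\Lambda=\ln(1/\delta)$ and

$$g=\min\{N,\lfloor\Lambda/(4\epsilon)\rfloor\},\qquad S=\min\{\lfloor N/g\rfloor,\lfloor\sqrt{h/(72\Lambda)}\rfloor\}.$$

By (7), both are positive, and $gS\ge\min\{N/2,\nu/192\}$.

Draw $\vartheta$ uniformly from $[-h^{-1/2},h^{-1/2}]^h$. Given $\vartheta$, draw $X_1,\dots,X_S\in\{\pm h^{-1/2}\}^h$ with mean $\vartheta$ and all entries independent. Let $\xi$ contain $g$ copies of each $X_s$, followed by zeros. The mean $\bar X$ satisfies

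$$\mathbb E[\vartheta\mid X]=\frac S{S+2}\bar X,\qquad\mathbb E\|\bar X\|^2=\frac{S+2}{3S}.$$

Suppose that $\mathrm{Err}\le\rho gS/8$. Draw a model from $Q_\xi$, and let $\hat v$ be the projection of its component $y/(\rho gS)$ onto the unit ball. By (9), the same estimator applied to the unlearned model has mean squared error at most $1/64$ for $\bar X$. Squared errors are at most $4$, so Definition 1 gives

$$\mathbb E\|\hat v-\bar X\|^2\le e/64+4\delta\le1/16.$$

Since $\mathbb E\|\bar X\|^2\ge1/4$, Cauchy–Schwarz yields $\mathbb E\langle\hat v,\bar X\rangle\ge\frac12\mathbb E\|\bar X\|^2$. Given $X$, the estimator is independent of $\vartheta$. Consequently,

$$\sum_{s=1}^S\mathbb E\langle\hat v,X_s-\vartheta\rangle=\frac{2S}{S+2}\,\mathbb E\langle\hat v,\bar X\rangle\ge\frac13.\tag{11}$$

Now replace the $g$ copies of $X_s$ by zero. Given $\vartheta$, the resulting estimator is independent of $X_s$. By Hoeffding's inequality, its inner product with $X_s-\vartheta$ exceeds $1/(6S)$ with probability at most $e^{-h/(72S^2)}\le\delta$.

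Apply (10) $g$ times, conditionally on $(\vartheta,X)$. For $\hat v$, the corresponding probability is at most $e^{2g\epsilon}(\delta+7g\delta)\le8g\sqrt\delta$. Each inner product is at most $2$, so the left side of (11) is at most

$$\tfrac16+16gS\sqrt\delta\le\tfrac16+0.16<\tfrac13.$$

This contradiction proves $\mathrm{Err}>\rho gS/8$, and the first claim follows from (9).

**Step 5: a ball as the domain.** Take $\mathcal W=\{\|w\|\le\iota/(4\tau)\}$ and scalars $\xi_i\in\{0,\pm1\}$. Replace $\langle\xi_i,y\rangle$ in $\phi$ by $\xi_iy_i\chi(y_i^2/r^2)$.

The summands now use disjoint coordinates. After enlarging $C_0$, the $p$-th directional derivative is everywhere at most $C_0Ar^{1-p}\sum_i\|v_i\|^p$, where $v_i$ includes the coordinate $y_i$. Thus (8), Assumptions 1–5 and Step 3 remain valid. The minimizer has $y_i=\rho\xi_i$ for $i\le N$.

Choose uniform signs $\xi_i$. By (10), the two error probabilities of the test "$y_i>0$" sum to at least $(1-7\delta)/e^2\ge1/8$. The retrained model therefore has $\xi_iy_i\le0$ with probability at least $1/16$.

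By Definition 1, the unlearned model has $\xi_iy_i\le0$ with probability at least $(1/16-\delta)/e\ge1/50$. Summing over $i$ gives $\mathrm{Err}^2\ge N\rho^2/50$. □

### D. Proof of Corollary 1

*Proof.* (i) The upper bound is Theorem 2 with $k=1$. For the lower bound, put

$$t_i=2^i\min_jm_j,\qquad n(t)=\sum_{j:m_j\ge t}n_j,\qquad\Psi=\max_{i\ge0}\min\{\nu t_i^2,\ t_in(t_i)\}.$$

Apply Theorem 3 with $G=16$ and $t=t_i/16$. Then $N_0\ge\min\{n(t_i)/(2t_i),\ \nu/(64\lambda)\}$. Maximizing over $i$ gives $\mathcal R(T)\ge c\Gamma\Psi/(\lambda^2n^2)$.

Let $i_0$ be the first index with $\nu t_i>n(t_i)$. Every $i\ge i_0$ has $t_in(t_i)\le\Psi$, so

$$\sum_{j:m_j\ge t_{i_0}}m_jn_j\le\sum_{i\ge i_0}2t_in(t_i)\le2(1+\log_2n)\Psi.$$

If $i_0=0$, take $\theta=0$ in (2). Otherwise take $\theta=t_{i_0}$, for which $\nu\theta^2=4\nu t_{i_0-1}^2\le4\Psi$. In both cases, $\Phi\le(6+2\log_2n)\Psi$.

(ii) Take $k=\lfloor p\rfloor-4\ge p/6$. For large $n$, condition (3) holds and training uses at most $n^p$ queries. Theorem 2 and $\Phi\le\nu m^2$ give the upper bound.

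For the lower bound, take $G=\lceil n^{\eta/2}\rceil$ and $t=m$. Then $\lambda\le9p/\eta$. For large $n$, the hypotheses give $G\ge16$, $t\ge\lambda$ and $N_0\ge\nu$. Theorem 3 yields $\mathcal R(n^p)\ge c\,\eta\,\Gamma\nu m^2/(pn^2)$. □
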